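# Spectral Smearing in Infinite Networks with Weakly Nonlinear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A single wide layer can realize any correlation map. In particular, it can put all of its variance into polynomials of one degree $k$. We ask how closely a stack of nearly linear layers can imitate this, when the depth, the activations and the initialization variances are all free. For networks without representation shrinkage we find the exact maximum, at every depth and every strength of the layers. As the layers weaken, the best share tends to $k^{-k/(k-1)}$. Shrinkage turns out to help: it raises the share to $1/(4\sqrt{2\pi k})+O(1/k)$, and we determine the whole trade-off up to a universal constant. With or without shrinkage, no octave of degrees can carry more than a quarter of the variance in this limit, and the quarter is attained.

## 1 Introduction

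An infinitely wide network at initialization is described by its correlation map $K$, which gives the correlation of two outputs as a function of the correlation of the inputs. The Taylor coefficients of $K(\rho)=\sum_k a_k\rho^k$ form a probability distribution, which we call the *spectrum*. It records how the prior divides its variance between functions of different degrees. With a suitable activation, one layer produces any spectrum (Daniely et al., 2016; Simon et al., 2022).

Deep networks are more constrained. The paper *Gradient Explosion and Representation Shrinkage in Infinite Networks*, cited below as [GE], bounds the total nonlinearity of the layers in terms of the Jacobian norm and of the shrinkage of the hidden representations. A very deep, well-behaved network made of similar layers must therefore use nearly linear activations or small residual branches. Both remedies are common (Hayou et al., 2021; Martens et al., 2021; Li et al., 2022).

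This raises a question: *can many weak nonlinearities add up to one strong one?* They can certainly add up to a very nonlinear map. We show that they cannot be aimed, because the variance they create is always smeared over many degrees. The extent of the smearing is governed by the shrinkage parameter of [GE].

### 1.1 Related work

**Spectra of deep kernels:** Yang & Salman (2019), Bietti & Bach (2021) and Belfer et al. (2024) study the spectra of deep networks with a given activation. Liang & Tran-Bach (2022) identify the spectrum with the population size of a Galton–Watson process, and we use their dictionary throughout. Our problem is the extremal one, over all sequences of activations.

**Univalent functions:** Generating functions of time-inhomogeneous branching processes in continuous time are univalent self-maps of the unit disc (Goryainov, 1996). For the corresponding infinite-depth kernels, comparing areas gives $a_k\le k^{-1/2}$. Univalence alone cannot give $O(1/k)$, which is false for bounded univalent functions (Littlewood, 1938; Carleson & Jones, 1992).

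**Branching processes:** In continuous time a branching process is a time-changed random walk (Lamperti, 1967). This readily shows that the weights $1/k$ are excessive for it, and our proof starts from a discrete analogue of that fact. The "cropped" maps of [GE] describe the reduced process of Fleischmann & Siegmund-Schultze (1977). Splitting a tree along a path to a leaf follows Geiger (1999) and Lambert & Popovic (2013). Theorem 2 is an approximate "new worse than used" inequality, whose exact form is known for compound geometric sums (Brown, 1990).

### 1.2 Contribution

We prove three results, which to our knowledge are new both for networks and for branching processes in varying environment. Theorem 1 solves the extremal problem for one degree. Theorem 2 treats bands of degrees. Theorem 3 measures how much shrinkage can help. The upper bounds hold at every finite depth, for fully-connected and residual networks, and for arbitrary square-integrable activations that may change from layer to layer.

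## 2 Set-up

### 2.1 Notation

We write $\phi=\sum_j\hat\phi_jh_j$ for the expansion in normalized Hermite polynomials, $\|\phi\|_{\mathcal N}^2=\sum_j\hat\phi_j^2$, and $\overline\phi(x)=\hat\phi_0+\hat\phi_1x$. The coefficient of $\rho^k$ in $F$ is $[\rho^k]F$, and $F^i$ is an ordinary power. A *generating function* is a power series with non-negative coefficients summing to 1.

### 2.2 Networks

We use the infinitely wide, layer-normalized networks of [GE]. A fully-connected layer and a residual block act on correlations by

$$P(\rho)=\frac{\sigma_b^2+\sigma_w^2\sum_j\hat\phi_j^2\rho^j}{\sigma_b^2+\sigma_w^2\|\phi\|_{\mathcal N}^2}\qquad\text{and}\qquad P(\rho)=\frac{\rho+\sigma^2\sum_j\hat\phi_j^2\rho^j}{1+\sigma^2\|\phi\|_{\mathcal N}^2}$$

respectively. Both are generating functions. Conversely, every generating function $\sum_jp_j\rho^j$ with $p_1>0$ occurs in both architectures. Take $\hat\phi_j=\sqrt{p_j}$ and $\sigma_b=0$ in the first, and $\sigma\phi=\sum_{j\ne1}\sqrt{p_j/p_1}\,h_j$ in the second.

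A *network* will thus mean a sequence of non-constant generating functions $P_l=\sum_jp_{l,j}\rho^j$, $1\le l\le L$. Its correlation map is

$$K=P_L\circ\dots\circ P_1=\sum_{k\ge0}a_k\rho^k .$$

**Observation 1.** *Consider a centred Gaussian process on $\{\pm1\}^d$ with covariance $K(x.x'/d)$. As $d\to\infty$, its expected Fourier weight at degree $k$ tends to $a_k$.*

Indeed, the generating function of these weights is $\mathbb E\,K(x.x'/d)$ for $\rho$-correlated uniform $x,x'$ (O'Donnell, 2014). This tends to $K(\rho)$ by the law of large numbers, and convergence of generating functions implies convergence of their coefficients.

We measure the strength of layer $l$ by its *nonlinear share*

$$\eta_l=\frac{\sum_{j\ge2}p_{l,j}}{\sum_{j\ge1}p_{l,j}} .$$

For a fully-connected layer this is $\|\phi-\overline\phi\|_{\mathcal N}^2/\|\phi-\hat\phi_0\|_{\mathcal N}^2$, whatever the initialization variances. For a residual block it is at most $\sigma^2\|\phi-\overline\phi\|_{\mathcal N}^2$. A network is *$\eta$-weak*, for $0<\eta<1$, if every $\eta_l\le\eta$.

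We measure shrinkage by following two orthogonal inputs. Let

$$r_0=0,\qquad r_l=P_l(r_{l-1}),\qquad u_l=1-r_l,\qquad s=\min_{0\le l\le L}u_l\in(0,1].$$

We call $s$ the *spread*. The maximal correlation of [GE] satisfies $s\le1-\rho_{\max}\le2s$ (see its appendix A.1), so representation shrinkage means small $s$. Centred activations without biases give $s=1$.

**Observation 2.** *Grow a random ordered tree from one root at level $L$. Each vertex at level $l\ge1$ independently has $j$ children at level $l-1$ with probability $p_{l,j}$. Call the level-0 vertices leaves, and let $Z$ be their number. Then $a_k=\mathbb P(Z=k)$, and $u_l$ is the probability that a level-$l$ vertex has a leaf in its subtree.*

## 3 Main results

**Theorem 1.** *Consider an $\eta$-weak network of depth $L$ and spread $s$. Put $\delta=\frac{\eta}{\eta+(1-\eta)s}$ and $q=1-\delta$. Then for every $k\ge2$*

$$\frac{a_k}{1-a_0}\;\le\;\max_{1\le t\le L}\ \frac{q^{t}-q^{kt}}{q+q^2+\dots+q^{k-1}}\;\le\;\frac1k+\frac\eta s ,\tag{3.1}$$

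*where $t$ ranges over integers. For every $k$, $\eta$ and $L$, some network with $s=1$ attains equality in the first inequality.*

Complete proofs are in appendix A. By theorem 1, if one degree carries a substantial part of the variance, then one of the following holds:

1. The degree $k$ is small.
2. Some individual layer is strongly nonlinear.
3. The representations shrink at some layer.

Neither the depth nor the Jacobian appears on the right of (3.1). Adding layers or tolerating gradient explosion does not remove the obstruction.

*Sketch of proof.* Removing the extinct branches of the tree leaves a process in which each vertex branches with probability at most $\delta$. For every step of such a process, the weights $1/(1+q+\dots+q^{k-1})$ are excessive, regardless of the offspring law. This reduces the problem to a two-dimensional linear recursion, which can be solved exactly. $\square$

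Let $A_k(\eta,s)$ be the supremum of $a_k$ over $\eta$-weak networks of any depth with spread at least $s$. The value $s=0$ means that shrinkage is unrestricted.

**Corollary 1.** *For fixed $s>0$ and $k\ge2$, we have $\lim_{\eta\to0}A_k(\eta,s)=k^{-k/(k-1)}$.*

For $k=2,3,4,10$ the limits are $0.25$, $0.192$, $0.157$ and $0.077$. One might still hope to concentrate the variance *near* a given degree. The next result excludes this, with no assumption on shrinkage. Write $\tau(n)=\sum_{k>n}a_k$.

**Theorem 2.** *Let $\varepsilon(\eta)=\sqrt\eta\,\big(3+6\ln\frac1\eta\big)$. Every $\eta$-weak network satisfies*

$$\tau(m+n)\ge\tau(m)\,\tau(n)-\varepsilon(\eta)\qquad\text{for all integers }m,n\ge0. \tag{3.2}$$

*Consequently, for all integers $n\ge1$ and $j\ge2$,*

$$\sum_{n<k\le2n}a_k\le\frac14+\varepsilon(\eta),\qquad\sum_{n<k\le jn}a_k\le(j-1)\Big(j^{-j/(j-1)}+\varepsilon(\eta)\Big). \tag{3.3}$$

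*For every $n$, $j$ and $\eta$, some $\eta$-weak network with $s=1$ has $\sum_{n<k\le jn}a_k=(j-1)j^{-j/(j-1)}$.*

*Sketch of proof.* Explore the tree from the left until leaf number $m+1$ is found. The unexplored part nearly contains a fresh copy of the whole tree, because only a few levels of the path to that leaf have used up their chance to branch. The error in this argument can grow with depth, so we apply it only to the top of the tree. We then show that the lower layers cannot undo the inequality. $\square$

It remains to decide whether the third alternative above is real, or an artefact of the proof. It is real.

**Theorem 3.** *There is a universal $\kappa>0$ such that for all $k\ge2$, $0<\eta<1$ and $0\le s\le1$,*

$$\kappa\,\Phi\le A_k(\eta,s)\le\Phi,\qquad\text{where}\quad\Phi=\min\left\{\frac1k+\frac\eta s,\ \sqrt{\frac1k+\eta}\right\} \tag{3.4}$$

*and $\eta/0=\infty$. Moreover,*

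$$\frac{e^{-k}k^k}{4\,k!}\;\le\;\lim_{\eta\to0}A_k(\eta,0)\;\le\;\frac1{4\sqrt{2\pi k}}+\frac{15}{k}. \tag{3.5}$$

Both ends of (3.5) are asymptotic to $1/(4\sqrt{2\pi k})$. Shrinkage thus replaces the best share by roughly its square root, and can do no more.

*Sketch of proof.* Once all inputs lie in a narrow cone, a small but rapidly oscillating nonlinearity can dominate the differences between them. A weak layer then acts as a strong one. However, entering the cone corresponds to randomly thinning the population in the tree, which blurs degree $k$ over a window of width $\sqrt k$. $\square$

**Remark 1.** *In [GE] the linearization error is divided by $\|\phi'\|_{\mathcal N}^2$, whereas we divide by the variance. The change is necessary. For $\phi=h_k$ the former ratio is only $1/k$, although this layer has $a_k=1$.*

## 4 Examples

All the extremal networks are built from three maps:

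$$J_M(\rho)=(1-\eta)\rho+\eta\rho^M,\qquad B_u(\rho)=1-u+u\rho,\qquad Y_\lambda(\rho)=\frac{\rho}{\lambda-(\lambda-1)\rho},$$

where $M\ge2$, $0<u\le1$ and $\lambda\ge1$. The map $J_M$ is a layer with activation $\sqrt{1-\eta}\,x+\sqrt\eta\,h_M(x)$. The map $B_u$ is a linear layer with a bias.

The map $Y_\lambda$ has the geometric spectrum $a_k=\lambda^{-1}(1-\lambda^{-1})^{k-1}$, $k\ge1$, and nonlinear share $1-\lambda^{-1}$. Since $Y_\lambda\circ Y_{\lambda'}=Y_{\lambda\lambda'}$, each $Y_\lambda$ is the correlation map of an $\eta$-weak network with $s=1$, for every $\eta$.

### 4.1 Equality in theorems 1 and 2

Let $c_t$ be the coefficient of $\rho^k$ in the $t$-fold composition of $J_k$, and let $q=1-\eta$. Then $c_0=0$ and $c_t=qc_{t-1}+\eta q^{k(t-1)}$, so

$$c_t=\eta\,\frac{q^t-q^{kt}}{q-q^k}=\frac{q^t-q^{kt}}{q+\dots+q^{k-1}} .$$

Choosing the best $t$ and padding with identity layers gives equality in theorem 1. Mixing different activations therefore never improves on repeating this one.

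The network $Y_\lambda$ has $\tau(n)=(1-\lambda^{-1})^n$. Choosing $\lambda$ so that $\tau(n)=j^{-1/(j-1)}$ gives the last claim of theorem 2.

### 4.2 Focusing by shrinking

Consider

$$K=Y_{1/\eta}\circ J_M\circ B_u .\tag{4.1}$$

This network shrinks the representations, applies one oscillating layer, and spreads them out again. Every layer after $B_u$ satisfies $P(\rho)\le\rho$ on $[0,1]$, so the spread is $u$.

In the tree, the root first produces a geometric number $G$ of vertices. Each of these "jumps" to $M$ children with probability $\eta$ and otherwise has one child. Each child then survives with probability $u$. We have

$$\mathbb P(G=g,\ \text{exactly one jump})=g\eta^2(1-\eta)^{2g-2},\tag{4.2}$$

and on this event $Z\sim\mathrm{Bin}(g+M-1,u)$.

The sum of (4.2) over $g$ is $(2-\eta)^{-2}\ge\frac14$. Take $M=\lfloor k/u\rfloor$ and let $u\to0$. For each $g$ the binomial law tends to the Poisson law of mean $k$. Hence $A_k(\eta,0)\ge\frac14e^{-k}k^k/k!$, which is the lower bound in (3.5).

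## 5 Discussion

### 5.1 Theoretical and practical implications

Weakening the layers is the natural response to the trade-off of [GE], and our results identify a cost. A prior built from very weak layers cannot be band-pass, however the activations are designed. In this respect a very deep residual network with small branches is less flexible than a single layer.

Gradients are spread out too. The quantity $K'(1)=\sum_kka_k$ controls gradient explosion in [GE]. By theorem 1, each degree $k\le s/\eta$ contributes at most 2 to it.

The results have limits. They concern the infinite-width prior, and we make no claim about the neural tangent kernel or trained networks. For fixed $\eta$ and $s<1$ we determine the maximum only up to a constant. We have not optimized $\varepsilon(\eta)$, and theorem 2 is informative only for very small $\eta$.

### 5.2 Remedying strategies

The inequality of [GE] restricts the *sum* of the nonlinearities of the layers, while theorem 1 involves their *maximum*. A network with one strongly nonlinear layer, and the others initialized as the identity, meets neither obstruction and can have any spectrum. If a particular spectrum is wanted, the nonlinearity should be concentrated in a few layers.

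## A Proof details

The proofs use four properties of generating functions, which are stated and proved in A.4. We also use the cropped maps of [GE],

$$\tilde P_l(\rho)=\frac{P_l(r_{l-1}+u_{l-1}\rho)-r_l}{u_l},\qquad H_l=\tilde P_l\circ\dots\circ\tilde P_1,\qquad H_0(\rho)=\rho .$$

These are generating functions vanishing at 0. By induction,

$$P_l\circ\dots\circ P_1=r_l+u_lH_l .\tag{A.1}$$

Let $\tilde\eta_l=1-\tilde P_l'(0)$ be the nonlinear share of $\tilde P_l$.

### A.1 Proof of theorem 1

By property 1, every $\tilde\eta_l$ is at most $\delta$. Fix $k\ge2$ and define

$$\mu_i=\frac1{1+q+\dots+q^{i-1}},\qquad b_l(i)=[\rho^k]H_l^i,\qquad x_l=b_l(1),\qquad y_l=\sum_{i=2}^k\mu_ib_l(i).$$

Then $b_l(i)=0$ for $i>k$, and $(x_0,y_0)=(0,\mu_k)$. By (A.1), $x_L=a_k/(1-a_0)$.

Write $Q_l(i,j)=[\rho^j]\tilde P_l^i$, which vanishes for $j<i$. Then $b_l(i)=\sum_jQ_l(i,j)b_{l-1}(j)$. Put

$$f_l=\sum_{j=2}^kQ_l(1,j)\,b_{l-1}(j).$$

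Property 2 and $\mu_1=1$ give $\sum_{i=2}^j\mu_iQ_l(i,j)\le\mu_j-Q_l(1,j)$. Therefore

$$x_l=(1-\tilde\eta_l)x_{l-1}+f_l,\qquad y_l\le y_{l-1}-f_l .\tag{A.2}$$

The weights decrease, so $b_{l-1}(j)\le y_{l-1}/\mu_k$ for $2\le j\le k$. Hence $f_l\le\tilde\eta_l\,y_{l-1}/\mu_k$. Since $\delta/\mu_k=1-q^k$, we may write

$$f_l=\theta_l(1-q^k)\,y_{l-1}\qquad\text{with}\quad0\le\theta_l\le\tilde\eta_l/\delta\le1 .$$

Using $1-\tilde\eta_l\le1-\theta_l\delta$ in (A.2), we obtain the coordinatewise inequality

$$\begin{pmatrix}x_l\\y_l\end{pmatrix}\le\big((1-\theta_l)I+\theta_l\Gamma\big)\begin{pmatrix}x_{l-1}\\y_{l-1}\end{pmatrix},\qquad\Gamma=\begin{pmatrix}q&1-q^k\\0&q^k\end{pmatrix}.$$

These matrices have non-negative entries, so the inequality can be iterated. Their product is a convex combination of $\Gamma^0,\dots,\Gamma^L$. The first coordinate of $\Gamma^t(0,\mu_k)^{\top}$ is

$$\mu_k(1-q^k)\,\frac{q^t-q^{kt}}{q-q^k}=\frac{q^t-q^{kt}}{q+\dots+q^{k-1}} ,$$

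which vanishes at $t=0$. This proves the first inequality in (3.1).

The column sums of $\Gamma$ are at most 1, so this coordinate is at most $\mu_k$. Since $1/\mu_k\ge kq^{k-1}$,

$$\mu_k=\delta+q^k\mu_k\le\delta+\frac{1-\delta}k .\tag{A.3}$$

As $\delta\le\eta/s$, the second inequality follows. Equality was shown in section 4.1. $\square$

*Proof of corollary 1.* The numerator in (3.1) is at most $\max_{0\le x\le1}(x-x^k)=(k-1)k^{-k/(k-1)}$. The denominator tends to $k-1$, uniformly over networks with spread at least $s$. For the lower bound use section 4.1, noting that the numbers $(1-\eta)^t$ become dense in $[0,1]$ as $\eta\to0$. $\square$

**Remark 2.** *Let $0<\delta<1$ be any bound on $\tilde\eta_1,\dots,\tilde\eta_c$, and define $\mu_i$ from $q=1-\delta$. Then (A.2) gives $\sum_i\mu_ib_c(i)=x_c+y_c\le\mu_k$. So for every generating function $F=\sum_ig_i\rho^i$,*

$$[\rho^k]\,F\circ H_c\le\mu_k\max_{1\le i\le k}\frac{g_i}{\mu_i} .\tag{A.4}$$

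### A.2 Proof of theorem 2

We may assume $\eta\le\frac19$, since otherwise $\varepsilon(\eta)\ge1$. Every layer factors as $B_{1-p_0}\circ P^*$, where $P^*(0)=0$ and $P^*$ has the same nonlinear share. We may therefore assume that each layer is affine or vanishes at 0.

**Choosing a cut.** Let $N_l$ be the number of vertices at level $l$, and let $\alpha_l=\mathbb P(N_l=1\mid N_l\ge1)$. Let $c\le L$ be the largest index such that

$$u_c\le\sqrt\eta,\qquad\text{or}\qquad\alpha_c\le\sqrt\eta,\qquad\text{or}\qquad c=0 .$$

We claim that $\alpha_c\ge\eta$. If $c=L$, then $\alpha_c=1$. Otherwise $u_{c+1}>\sqrt\eta$ and $\alpha_{c+1}>\sqrt\eta$. Let $p=p_{c+1,1}$. If layer $c+1$ vanishes at 0, then $p\ge1-\eta\ge\sqrt\eta$. If it is affine, then $u_{c+1}=pu_c$, so again $p\ge\sqrt\eta$. Now

$$\mathbb P(N_c=1)\ge p\,\mathbb P(N_{c+1}=1),\qquad\mathbb P(N_c\ge1)\le\mathbb P(N_{c+1}\ge1),$$

so $\alpha_c\ge p\,\alpha_{c+1}\ge\eta$.

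**Above the cut.** Regard $P_{c+1},\dots,P_L$ as a separate network. By monotonicity, $P_l\circ\dots\circ P_{c+1}(0)\le r_l$ for $l>c$, so its spread is at least $\sqrt\eta$. By property 1, its cropped maps have nonlinear shares at most $\sqrt\eta$. Their composition is the generating function of $N:=N_c$ conditioned on $N\ge1$.

Apply property 3 to this conditional law and multiply by $\mathbb P(N\ge1)$. For all $i,j\ge0$ we get

$$\mathbb P(N>i+j)\ge\mathbb P(N>i)\,\mathbb P(N>j\mid N\ge1)-\varepsilon_1,\qquad\varepsilon_1=\sqrt\eta\,\big(1+e\ln\tfrac1\eta\big).$$

Dropping the conditioning, and separately taking $j=1$, gives

$$\mathbb P(N>i+j)\ge\mathbb P(N>i)\,\mathbb P(N>j)-\varepsilon_1,\qquad\mathbb P(N=i+1)\le\alpha_c+\varepsilon_1 .\tag{A.5}$$

If $c=0$, then $N=Z$ and (3.2) is proved.

**Below the cut.** Suppose $c>0$. Write $Z=Z_1+\dots+Z_N$, where $Z_1,Z_2,\dots$ are i.i.d. with generating function $P_c\circ\dots\circ P_1$ and are independent of $N$. Define

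$$I=\max\{i\ge0:Z_1+\dots+Z_i\le m\},\qquad I'=\max\{j\ge0:Z_{I+2}+\dots+Z_{I+1+j}\le n\}.$$

Both are almost surely finite, since $\mathbb P(Z_1>0)=u_c>0$. As $I+1$ is a stopping time, the variables $N,I,I'$ are independent. Moreover, $\mathbb P(N>I)=\tau(m)$ and $\mathbb P(N>I')=\tau(n)$.

If $N\ge I+I'+2$, then $Z>m+n$. Averaging the first part of (A.5) over $I$ and $I'$ therefore gives

$$\tau(m+n)\ge\tau(m)\tau(n)-\varepsilon_1-\mathbb P(N=I+I'+1).$$

We bound the last probability according to the reason for the cut.

- If $\alpha_c\le\sqrt\eta$, it is at most $\sqrt\eta+\varepsilon_1$ by the second part of (A.5).
- If $u_c\le\sqrt\eta$, note that $I'=j$ requires $Z_{I+2+j}>0$. Every atom of $I'$ therefore has mass at most $u_c$. By independence, the probability is at most $\sqrt\eta$.

The total error is at most $2\varepsilon_1+\sqrt\eta\le\varepsilon(\eta)$, which proves (3.2).

By induction, $\tau(jn)\ge\tau(n)^j-(j-1)\varepsilon(\eta)$. Together with $x-x^j\le(j-1)j^{-j/(j-1)}$ on $[0,1]$, this gives (3.3). The last claim was shown in section 4.1. $\square$

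### A.3 Proof of theorem 3

**A common step.** Fix $v\in(0,\frac12]$ and $\delta<1$ with $\delta\ge\eta/(\eta+(1-\eta)v)$. Define $\mu_i$ from $q=1-\delta$.

If every $u_l\ge v$, then property 1 and remark 2 give $a_k\le\mu_k$.

Otherwise, let $c$ be the smallest index with $u:=u_c<v$. By property 1, $\tilde\eta_1,\dots,\tilde\eta_c\le\delta$. By (A.1), $K=F\circ H_c$ with $F=P_L\circ\dots\circ P_{c+1}\circ B_u$. So (A.4) gives

$$a_k\le\mu_k\max_{1\le i\le k}\frac{g_i}{\mu_i},\qquad g_i=\mathbb P\big(\mathrm{Bin}(N_c,u)=i\big),\tag{A.6}$$

where $N_c$ is the number of vertices at level $c$.

**Upper bound in (3.4).** The first term of $\Phi$ comes from theorem 1. For the second, take $v=\frac12$ and $\delta=2\eta/(1+\eta)$, so that $\delta^2\le\eta$.

In the first case above, (A.3) gives

$$a_k^2\le\Big(\delta+\frac{1-\delta}k\Big)^2\le\delta^2+\frac1k\le\eta+\frac1k .$$

In the second case, property 4 gives $g_i\le(\pi i)^{-1/2}$. For $i\le k$ we also have $1/\mu_i\le\min\{i,1/\mu_k\}\le\sqrt{i/\mu_k}$. Thus (A.6) and (A.3) give

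$$a_k\le\sqrt{\mu_k/\pi}\le\sqrt{(2\eta+1/k)/\pi}\le\sqrt{\eta+1/k}.$$

**Upper bound in (3.5).** The limit exists by monotonicity in $\eta$. Take $v=\delta=\sqrt\eta\le\frac1{20}$. As $\eta\to0$ we have $\mu_k\to1/k$, which settles the first case.

In the second case, fix $i\le k$ and let $n=\lfloor0.7\,i/u\rfloor$. Theorem 2, applied to the layers above $c$, gives

$$\mathbb P(n<N_c\le2n)\le\tfrac14+\varepsilon(\eta).$$

On this event, property 4 bounds the conditional binomial probability by $(1+o(1))(2\pi i)^{-1/2}$. Off this event, the mean $w=N_cu$ is at most $0.7i$ or at least $1.3i$. Chebyshev's inequality then bounds the binomial probability by $w/(w-i)^2\le15/i$. Hence

$$\frac{g_i}{\mu_i}\le ig_i\le\Big(\frac14+o(1)\Big)\sqrt{\frac k{2\pi}}+15,$$

where $o(1)$ depends only on $\eta$. Substituting into (A.6) proves the bound. The lower bound in (3.5) was shown in section 4.2.

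**Lower bound in (3.4).** Write $A_k=A_k(\eta,s)$. The networks $J_k$ and $Y_k$ give $A_k\ge\eta$ and $A_k\ge1/(ek)$. Therefore

$$A_k\ge\tfrac14\big(\tfrac1k+\eta\big).\tag{A.7}$$

This suffices when $\eta>\frac12$, so assume $\eta\le\frac12$. Put

$$n=\min\{k,\lfloor1/\eta\rfloor\}\ge2,\qquad u=\max\{s,\ \eta\sqrt{n+1}\}\le1 .$$

Then $\frac13(\frac1k+\eta)\le\frac1{n+1}\le\frac1k+\eta$, and $\eta/u=\min\{\eta/s,(n+1)^{-1/2}\}$. It follows that $\Phi\le\frac1k+\sqrt3\,\eta/u$. By (A.7), it remains to bound $A_k$ below by a constant multiple of $\eta/u$.

If $\eta/u<4/(n+1)$, then (A.7) already does this. Otherwise take the network (4.1) with

$$M=\Big\lfloor\frac{n+1}u-\frac3\eta\Big\rfloor\ge2 .$$

Its spread is $u\ge s$. Let $W$ be the time of the $(n+1)$-st success in independent trials with success probability $u$. Then

$$\mathbb P\big(\mathrm{Bin}(g+M-1,u)=n\big)=\frac1u\,\mathbb P(W=g+M).$$

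The variable $W$ has mean $(n+1)/u$ and variance at most $\eta^{-2}$. By Chebyshev's inequality, $W-M\in[1/\eta,6/\eta]$ with probability at least $\frac34$. For $g$ in this range, (4.2) is at least $4^{-12}\eta$, because $(1-\eta)^{1/\eta}\ge\frac14$. Summing over $g$ gives

$$a_n\ge\tfrac34\cdot4^{-12}\,\frac\eta u .$$

If $k=n$, we are done. Otherwise $n=\lfloor1/\eta\rfloor$, and we insert $J_{k-n+1}$ as a new first layer. This does not change the spread. Exactly one of $n$ vertices jumps in this layer with probability $n\eta(1-\eta)^{n-1}\ge\frac18$. The new network therefore has $k$-th coefficient at least $a_n/8$. $\square$

### A.4 Properties of generating functions

**Property 1** (Cropping). *We have $\displaystyle\tilde\eta_l\le\frac{\eta_l}{\eta_l+(1-\eta_l)u_{l-1}}\le\frac{\eta_l}{u_{l-1}}$. The middle expression increases with $\eta_l$ and decreases with $u_{l-1}$.*

*Proof.* Write $P=P_l$, $r=r_{l-1}$ and $u=1-r$. Then $P'(r)\ge p_1$, and

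$$1-P(r)=\sum_{j\ge1}p_j(1-r^j)\le p_1u+\sum_{j\ge2}p_j .$$

Hence

$$\tilde P_l'(0)=\frac{uP'(r)}{1-P(r)}\ge\frac{(1-\eta_l)u}{(1-\eta_l)u+\eta_l},$$

which is the first inequality. The remaining claims are immediate. $\square$

**Property 2** (Excessive weights). *Let $Q$ be a generating function with $Q(0)=0$ and $Q'(0)=p\ge q>0$. Put $Q(i,j)=[\rho^j]Q^i$ and $\mu_i=(1+q+\dots+q^{i-1})^{-1}$. Then for all $j\ge1$,*

$$\sum_{i=1}^j\mu_i\,Q(i,j)\le\mu_j .$$

*Proof.* The case $p=1$ is trivial, so let $p<1$. Let $\xi$ have generating function $Q$. Let $X_1,X_2,\dots$ be independent copies of $\xi-1$ conditioned on $\xi\ge2$. A sum of $i$ independent copies of $\xi$ is distributed as $i+X_1+\dots+X_{D_i}$, where $D_i\sim\mathrm{Bin}(i,1-p)$ is independent of the $X$'s.

Let $D_i^+$ have the law of $D_i$ given $D_i\ge1$. The ratio $\mathbb P(D_{i+1}^+=b)/\mathbb P(D_i^+=b)$ is proportional to $1/(i+1-b)$, which increases with $b$. So these laws increase stochastically in $i$. Couple them, independently of the $X$'s, so that $D_1^+\le D_2^+\le\cdots$. Then

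$$S_i=i+X_1+\dots+X_{D_i^+}$$

is strictly increasing in $i$. It takes the value $j$ at most once, so $\sum_i\mathbb P(S_i=j)\le1$.

For $i<j$ we have $Q(i,j)=(1-p^i)\,\mathbb P(S_i=j)$. The quantity

$$\mu_i(1-p^i)=(1-p)\,\frac{1+p+\dots+p^{i-1}}{1+q+\dots+q^{i-1}}$$

is non-decreasing in $i$, because the termwise ratios $(p/q)^t$ are non-decreasing in $t$. Therefore $\sum_{i<j}\mu_iQ(i,j)\le\mu_j(1-p^j)$. The remaining term is $\mu_jQ(j,j)=\mu_jp^j$. $\square$

**Property 3** (Tails without deaths). *Let $Q_1,\dots,Q_L$ be generating functions with $Q_l(0)=0$ and $\delta_l:=1-Q_l'(0)\le\delta<1$. Let $N$ have generating function $Q_L\circ\dots\circ Q_1$, and put $\alpha=\mathbb P(N=1)$. Then for all integers $i,j\ge0$,*

$$\mathbb P(N>i+j)\ge\mathbb P(N>i)\,\mathbb P(N>j)-\delta\big(1+e\ln\tfrac1\alpha\big).$$

*Proof.* Realize $N$ as the number of leaves of the tree in observation 2. Every vertex above level 0 now has at least one child.

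Let $V_1,\dots,V_L$ be independent. Here $V_l$ is distributed as the number of leaves descending from the children of a level-$l$ vertex other than its first child. Then $\mathbb P(V_l\ne0)=\delta_l$. Splitting along the leftmost path shows that the number of leaves under a level-$l$ vertex is distributed as $1+V_1+\dots+V_l$. In particular,

$$\mathbb P(N>j)=\mathbb P\Big(\sum_lV_l\ge j\Big).$$

On the event $N>i$, let $v_L,\dots,v_0$ be the path from the root to the $(i+1)$-st leaf from the left. Call level $l$ a *turn* if $v_{l-1}$ is not the first child of $v_l$. Let $\mathcal F$ record the path, the subtrees to its left, and the number of children of $v_l$ at each turn.

Specifying these data puts no condition on the subtrees to the right of the path. At a level that is not a turn, it requires only that $v_l$ has a child, which is automatic. Given $\mathcal F$, these subtrees and these numbers of children are therefore independent and have their original laws.

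Let $\sigma$ be the highest turn at which $v_{\sigma-1}$ is not the last child, with $\sigma=0$ if there is none. Let $R$ be the set of turns above $\sigma$. Both are determined by $\mathcal F$.

There are $N-i-1$ leaves to the right of the path. Each level $l>\sigma$ outside $R$ contributes an independent copy of $V_l$ to this number. If $\sigma>0$, a right sibling of $v_{\sigma-1}$ contributes an independent copy of $1+V_1+\dots+V_{\sigma-1}$. So, given $\mathcal F$, the variable $N-i-1$ stochastically dominates $\sum_{l\notin R\cup\{\sigma\}}V_l$. Each omitted term is non-zero with probability at most $\delta$. Hence, on $N>i$,

$$\mathbb P(N>i+j\mid\mathcal F)\ge\mathbb P(N>j)-\delta(1+|R|).\tag{A.8}$$

To bound $|R|$, consider the root-to-leaf paths $\gamma$ that always move to a first or a last child. Let $t(\gamma)$ be the number of turns of $\gamma$. Our path down to level $\sigma$, continued through first children, is such a path. So $|R|\le\max_\gamma t(\gamma)$.

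By induction over the levels, and since $\alpha=\prod_l(1-\delta_l)$,

$$\mathbb E\sum_\gamma e^{t(\gamma)}=\prod_l(1+e\,\delta_l)\le\exp\Big(e\sum_l\delta_l\Big)\le\alpha^{-e}.$$

Jensen's inequality gives $\mathbb E\max_\gamma t(\gamma)\le e\ln\frac1\alpha$. Integrating (A.8) over the event $N>i$ completes the proof. $\square$

**Property 4** (Thinning). *For $0<u\le\frac12$ and integers $i\ge1$ and $N\ge0$,*

$$\mathbb P\big(\mathrm{Bin}(N,u)=i\big)\le\Big(2\pi i\,\big(1-\lfloor1/u\rfloor^{-1}\big)\Big)^{-1/2}.$$

*Proof.* For $N>i$, passing from $N-1$ to $N$ multiplies the probability by $N(1-u)/(N-i)$. This factor is at least 1 exactly when $N\le i/u$. The maximum is therefore attained at $N=\lfloor i/u\rfloor\ge i\lfloor1/u\rfloor$.

For this $N$, replacing $u$ by $i/N$ can only increase the probability. Stirling's bounds then give

$$\binom Ni\Big(\frac iN\Big)^i\Big(1-\frac iN\Big)^{N-i}\le\Big(2\pi i\Big(1-\frac iN\Big)\Big)^{-1/2},$$

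and $i/N\le\lfloor1/u\rfloor^{-1}$. $\square$
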